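# Minimax Estimation of the Naive Bayes Class Prior in Asymmetrical Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Magnan proved that positive and unlabeled data determine the class prior of a Naive Bayes distribution when two attributes are informative, and asked for better estimators. We determine the minimax error of this problem, up to constant factors and with no condition on the marginal probabilities. With $m$ attributes of $d$ values, samples of equal size, and fixed accuracy and class separation, the necessary and sufficient number of examples has order $\min\{m^{6/5}d^{4/5},(md)^{6/7}\}$. This is sublinear in the number of parameters. For unequal samples we obtain the optimal trade-off, which has a phase transition when the number of unlabeled examples has order $md$.*

RÉSUMÉ. *Nous déterminons, à des constantes près, l'erreur minimax d'estimation de la proportion de positifs dans un modèle naïf de Bayes, à partir d'exemples positifs et non étiquetés. Pour $m$ attributs à $d$ valeurs et deux échantillons de même taille, le nombre d'exemples nécessaire et suffisant est d'ordre $\min\{m^{6/5}d^{4/5},(md)^{6/7}\}$. Pour des tailles inégales, le compromis optimal présente une transition de phase.*

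KEYWORDS: *Positive and unlabeled data, Naive Bayes classifier, class prior, minimax rate*

MOTS-CLÉS : *données positives et non étiquetées, classifieur naïf de Bayes, vitesse minimax*

## 1. Introduction

In asymmetrical semi-supervised learning, a distribution $P$ on $X\times\{0,1\}$ is observed through two independent samples:

– $l$ positive examples, with law $P(x|y=1)$;

– $n\ge l$ unlabeled examples, with law $P(x)$.

The piece of $P$ that these laws leave out is the class prior $\alpha=P(y=1)$, and in general they do not determine it. Theorem 2 of (Magnan, 2006) shows that they do when the attributes are independent in each class and at least two of them satisfy $P(x^i|y=1)\ne P(x^i)$. The proof gives a formula for $\alpha$, hence consistent estimators. It gives no error bound, and the author leaves the search for better estimators open.

Identifiability is now well understood. Three informative attributes suffice without labels, up to exchanging the classes (Geiger *et al.*, 2001, Allman *et al.*, 2009). Noisy labels are treated in (Denis *et al.*, 2006). The closest recent work is (Hirose *et al.*, 2026). It builds moment estimators from fixed functions of two conditionally independent features and proves their asymptotic normality, with a variance that depends on the functions chosen. Identifiability and asymptotic normality under a block additive log density ratio are obtained in (Li *et al.*, 2026).

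Finite-sample bounds are known under irreducibility and its stronger variants (Blanchard *et al.*, 2010, Ramaswamy *et al.*, 2016), but on a finite space these hypotheses fail whenever the negative class has full support. Other bounds concern the recovery of all the parameters of a mixture of product distributions, under incoherence or coordinatewise separation (Jain *et al.*, 2014, Gordon *et al.*, 2024). To our knowledge, the number of examples needed to estimate $\alpha$ in Magnan's setting was unknown.

We replace the identifiability statement by matching upper and lower bounds on the error (Theorem 1). They depend jointly on the two sample sizes, the number $m$ of attributes, their number $d$ of values, and a separation that is positive exactly under Magnan's hypothesis. The informative attributes are unknown, each of them may be arbitrarily weak, and values may be arbitrarily rare. For binary attributes, at fixed accuracy and separation, we obtain the following.

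– Order $m^{6/7}$ examples are necessary and sufficient, and a linear-time estimator attains this bound.

– While $n$ is below a small multiple of $m$, the number of positive examples needed has order $m^3/n^{5/2}$, hence at least $\sqrt m$. Once $n$ exceeds a large multiple of $m$, a constant number suffices.

Several ingredients come from earlier work. Our weights adapt the flattening method of (Diakonikolas *et al.*, 2016). Our hard instances use random paired perturbations (Paninski, 2008), frequent values that hide rare ones (Batu *et al.*, 2013), and a Poisson representation of product distributions (Canonne *et al.*, 2017). Medians of means over a net are standard (Lugosi *et al.*, 2019). Sublinear estimation of another learning quantity appears in (Kong *et al.*, 2018). The main new step is a sharp bound on the Fisher information of the hard instances, by an argument in the spirit of information percolation (Polyanskiy *et al.*, 2020).

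Section 2 sets up the problem. Section 3 states the theorem and analyzes two estimators. Section 4 proves the lower bounds, and Section 5 derives the sample sizes.

## 2. Preliminaries

Section 2.1 defines the models and the minimax error. Section 2.2 recalls the identification formula and bounds its fluctuations. Section 2.3 recalls the two-point method.

### 2.1. *Naive Bayes models and their separation*

Let $X=\{1,\dots,d\}^m$ with $m,d\ge2$, and let $D=md$. A *symbol* is a pair $a=(i,k)$ of an attribute and a value. We write $a\in I$ when its attribute belongs to a set $I$. Put

$$p_a=P(x^i=k|y=1),\quad q_a=P(x^i=k|y=0),\quad \mu_a=P(x^i=k),$$

$$v_a=p_a-\mu_a=(1-\alpha)(p_a-q_a),\qquad \theta=\frac{\alpha}{1-\alpha}.$$

With the convention $0/0=0$, define

$$h_i=\sum_{a\in\{i\}}\frac{v_a^2}{\mu_a},\qquad \operatorname{sep}(P)=\sum_i h_i-\max_i h_i. \qquad [1]$$

Thus $h_i$ is the chi-square divergence between $P(x^i|y=1)$ and $P(x^i)$, and Magnan's hypothesis reads $\operatorname{sep}(P)>0$.

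Fix $b\in(0,1/3]$. For $0<\delta\le1$, let $\mathcal P_\delta$ be the set of Naive Bayes distributions with $b\le\alpha\le1-b$ and $\operatorname{sep}(P)\ge\delta$. In this set, $p_a$, $q_a$ and $|v_a|$ are at most $\mu_a/b$. The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $b$.

The *minimax error* $\varepsilon^*$ is the infimum of the $\varepsilon$ for which some estimator satisfies $\Pr(|\hat\alpha-\alpha|\le\varepsilon)\ge3/4$ for every $P\in\mathcal P_\delta$.

For numbers $u_1,\dots,u_m\ge0$ we write $u_I=\sum_{i\in I}u_i$. Sorting them in decreasing order and assigning them alternately to two sets gives a partition $(A,B)$ with

$$u_A\ge\tfrac12\sum_i u_i,\qquad u_B\ge\tfrac12\Big(\sum_i u_i-\max_i u_i\Big). \qquad [2]$$

### 2.2. *The identification formula*

A *score on $I$* is a function $f(x)=\sum_{i\in I}f_{(i,x^i)}$. Define

$$v(f)=\sum_{a\in I} v_af_a,\qquad \|f\|^2=\sum_{a\in I}\mu_af_a^2,\qquad W(f)=\|f\|^2+v(f)^2 .$$

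Given $l'$ positive and $n'\ge2$ unlabeled examples, let $\hat v(f)$ be the mean of $f$ on the former minus its mean on the latter. Group the unlabeled examples into disjoint pairs $(x,x')$, and let $\hat c(f,g)$ be the mean of $\frac12(f(x)-f(x'))(g(x)-g(x'))$ over these pairs.

**Lemma 1.** *Let $f,g$ be fixed scores on disjoint sets. Then $E\hat v(f)=v(f)$ and*

$$E\hat c(f,g)=\operatorname{Cov}(f,g)=\theta\,v(f)v(g). \qquad [3]$$

*Moreover, $\operatorname{Var}\hat v(f)\lesssim W(f)/\min(l',n')$ and $\operatorname{Var}\hat c(f,g)\lesssim W(f)W(g)/n'$.*

*Proof.* The difference $E(f|y)-Ef$ equals $v(f)$ for $y=1$ and $-\theta v(f)$ for $y=0$. Since $f$ and $g$ are independent given $y$, and $\alpha+(1-\alpha)\theta^2=\theta$, we obtain [3].

Independence of the attributes gives $\operatorname{Var}(f|y)\le\|f\|^2/b$. Hence $E((f-Ef)^2|y)\lesssim W(f)$, which bounds the first variance. Given the classes of $x$ and $x'$, the variables $f(x)-f(x')$ and $g(x)-g(x')$ are independent, with second moments $\lesssim W(f)$ and $\lesssim W(g)$. This bounds the second. □

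For indicators of two symbols, [3] is a rearrangement of formula [26] of (Magnan, 2006). To recover $\alpha$ from it we use $\Phi(u,w)=u_+/(u_++w_+)$, where $u_+=\max(u,0)$. For every $Q>0$,

$$|\Phi(u,w)-\alpha|\le 2\,\frac{|u-\theta Q|+|w-Q|}{Q}. \qquad [4]$$

Indeed, by homogeneity we may take $Q=1$. The bound is trivial if $w<1/2$. On the half-plane $w\ge1/2$, the function $\Phi$ is 2-Lipschitz in each variable, and $\Phi(\theta,1)=\alpha$.

### 2.3. *The two-point method*

We use Le Cam's method in the following form. All the experiments below have countably many outcomes, whose probabilities are positive and smooth in $\theta$.

**Lemma 2.** *For each $\theta\in[1/2,1]$, let $P_\theta$ be a random distribution with prior $\theta/(1+\theta)$ that belongs to $\mathcal P_\delta$ with probability at least $0.9$. Draw $P_\theta$, then draw the two samples from it. Suppose that these samples can be generated, without knowing $\theta$, from an experiment whose Fisher information is at most $\mathcal I$ on $[1/2,1]$. Then $\varepsilon^*\gtrsim\min(1,\mathcal I^{-1/2})$.*

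*Proof.* Take $\theta,\theta'$ at distance $\Delta=\frac12\min(1,\mathcal I^{-1/2})$. Integrating the derivatives of the probabilities and applying the Cauchy–Schwarz inequality, the two laws of the samples are at total variation distance at most $\Delta\sqrt{\mathcal I}/2\le1/4$. The two priors differ by at least $\Delta/4$. An estimator with error below $\Delta/8$ would distinguish them with probability at least $0.9\cdot0.75$ under each law. This forces a distance of at least $0.35$, a contradiction. □

## 3. Optimal estimation of $P(y=1)$ from positive and unlabeled data

Section 3.1 states the result. Section 3.2 gives an estimator for arbitrary sample sizes, and Section 3.3 improves on it when unlabeled data are abundant.

### 3.1. *The minimax error*

Define

$$r_0=\frac1{\sqrt{l\delta}}+\frac1{\delta\sqrt n},\qquad r_1=\frac{\min(D,mn)}{l\sqrt n\,\delta^2}\,\max\Big(1,\frac D{n\delta}\Big)^2. \qquad [5]$$

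**Theorem 1.** *There are constants $c_0,C_0>0$, depending only on $b$, such that for all $m,d\ge2$, $1\le l\le n$ and $0<\delta\le c_0$,*

$$\varepsilon^*\asymp\begin{cases}\min(1,\,r_0+r_1)&\text{if } n\le c_0D/\delta^2,\\ \min(1,\,r_0)&\text{if } n\ge C_0D/\delta^2.\end{cases}$$

*Between the two thresholds, $\min(1,r_0)\lesssim\varepsilon^*\lesssim\min(1,r_0+r_1)$. The upper bounds hold for all $\delta\le1$.*

The theorem contains Magnan's. Two Naive Bayes distributions with the same $P(x)$ and $P(x|y=1)$ have the same separation. If it is positive, both lie in $\mathcal P_\delta$ for some $b$ and $\delta$. Since $\varepsilon^*\to0$ as $l,n\to\infty$, their priors coincide.

For the upper bounds we may assume $l\ge6$, as otherwise $r_0\gtrsim1$. We form two disjoint positive batches of size $\lfloor l/2\rfloor$ and three disjoint unlabeled batches of size $n'=\lfloor n/3\rfloor$.

### 3.2. *A linear-time estimator*

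Algorithm 1 learns one score for each attribute and then sums [3] over all pairs of attributes.

---

**Algorithm 1** Weighted pairs

**Require:** the five batches

1) Count the occurrences $Y_a$ of each symbol in the first unlabeled batch, and set $\omega_a=(n'+1)/(Y_a+1)$.

2) Let $\tilde v_a$ be the frequency of $a$ in the first positive batch minus its frequency in the second unlabeled batch. Let $f^I$ be the score on $I$ with coefficients $\omega_a\tilde v_a$.

3) Compute $\hat v$ and $\hat c$ on the two remaining batches.

**Ensure:** $\hat\alpha=\Phi\big(\sum_{i\ne j}\hat c(f^{\{i\}},f^{\{j\}}),\ \sum_{i\ne j}\hat v(f^{\{i\}})\hat v(f^{\{j\}})\big)$

---

The algorithm uses neither $b$ nor $\delta$. Since $\sum_{i\ne j}z_iz_j=(\sum_i z_i)^2-\sum_i z_i^2$, it takes $O(nm+D)$ operations. Put

$$T=\delta\min\Big(1,\frac{n\delta}D\Big),\qquad K=\frac{\min(D,mn)}l,\qquad R=\frac1T+\frac K{T^2},$$

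so that $r_1=K/(T^2\sqrt n)$.

**Property 1.** *For every $P\in\mathcal P_\delta$, with probability at least $3/4$, Algorithm 1 satisfies*

$$|\hat\alpha-\alpha|\lesssim\sqrt{R/l}+R/\sqrt n. \qquad [6]$$

*If $n\lesssim D/\delta^2$, the right-hand side is $\lesssim r_0+r_1$.*

*Proof.* We may assume $R\le l$.

*Step 1: the available signal.* Let $u_i=\sum_{a\in\{i\}}v_a^2/(\mu_a+1/n)$, and number the attributes so that $u_1$ is largest. Put $S_1=\sum_iu_i$ and $S_2=S_1-u_1$. We claim that

$$S_1\ge S_2\gtrsim T. \qquad [7]$$

The sum of $v_a^2/\mu_a$ over the symbols outside attribute 1 is at least $\delta$. If those with $\mu_a\ge1/n$ contribute at least $\delta/2$, then $S_2\ge\delta/4$. Otherwise the remaining ones satisfy $\sum|v_a|\ge b\delta/2$, because $v_a^2/\mu_a\le|v_a|/b$. The Cauchy–Schwarz inequality then gives $S_2\ge nb^2\delta^2/(8D)$. This proves [7].

*Step 2: the weights.* As $Y_a$ is binomial,

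$$E\frac1{(Y_a+1)(Y_a+2)}\le\frac1{(n'+1)(n'+2)\mu_a^2}.$$

Together with $\omega_a\le n'+1$ and $EY_a=n'\mu_a$, this gives

$$E\omega_a^2\lesssim(\mu_a+1/n)^{-2},\qquad E\omega_a^{-1}\lesssim\mu_a+1/n.$$

Let $t_i=\sum_{a\in\{i\}}\omega_av_a^2$ and $t_i'=\sum_{a\in\{i\}}\mu_a\omega_a^2v_a^2$. Then

$$E(t_i+t_i')\lesssim u_i,\qquad E\sum_a\mu_a^2\omega_a^2\lesssim\sum_a\min(1,n\mu_a)\le lK.$$

For any set $I$, the Cauchy–Schwarz inequality also gives

$$u_I^2\le t_I\sum_{a\in I}\frac{v_a^2}{\omega_a(\mu_a+1/n)^2},$$

and the last sum has expectation $\lesssim u_I$. So $t_I\gtrsim u_I$ with probability at least $0.99$. Apply this to the two sets of [2], and apply Markov's inequality to the expectations above. With probability at least $0.9$,

$$\begin{gathered}Q:=\sum_{i\ne j}t_it_j\gtrsim S_1S_2,\qquad \sum_a\mu_a^2\omega_a^2\lesssim lK,\\ \sum_i(t_i+t_i')\lesssim S_1,\qquad \sum_{i\ne1}(t_i+t'_i)\lesssim S_2.\end{gathered} \qquad [8]$$

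From now on we condition on weights satisfying [8].

*Step 3: one partition.* Let $(A,B)$ be any partition with $1\in A$. Let $(I,Z)$ stand for $(A,S_1)$ or $(B,S_2)$. Then $t_I+t_I'\lesssim Z$. By [7] and $T\le1$, we also have $Z+Z^2+K\lesssim RZ^2$.

The variable $v(f^I)=\sum_{a\in I}\omega_av_a\tilde v_a$ is a difference of empirical means of the score with coefficients $\omega_av_a$. By Lemma 1, it has mean $t_I$ and variance $\lesssim(t_I'+t_I^2)/l$. Since $\operatorname{Var}\tilde v_a\lesssim\mu_a/l$, we have $E\|f^I\|^2\lesssim t_I'+K$. Therefore $EW(f^I)\lesssim RZ^2$. Applying Lemma 1 to the last two batches, we obtain

$$E(v(f^I)-t_I)^2+E(\hat v(f^I)-t_I)^2\lesssim RZ^2/l.$$

By the Cauchy–Schwarz inequality and $R\le l$, both $v(f^A)v(f^B)$ and $\hat v(f^A)\hat v(f^B)$ are at expected distance $\lesssim S_1S_2\sqrt{R/l}$ from $t_At_B$. Moreover,

$$E|\hat c(f^A,f^B)-\theta v(f^A)v(f^B)|\lesssim E\sqrt{W(f^A)W(f^B)/n}\lesssim S_1S_2R/\sqrt n.$$

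*Step 4: all pairs.* For a symmetric array, $\sum_{i\ne j}z_{ij}$ is four times the average of $\sum_{i\in A,j\in B}z_{ij}$ over the partitions with $1\in A$, where $B$ may be empty. So the two arguments of $\Phi$ are at expected distance $\lesssim S_1S_2(\sqrt{R/l}+R/\sqrt n)$ from $\theta Q$ and $Q$ respectively. Now [4], [8] and Markov's inequality give [6].

*Step 5: simplification.* If $n\lesssim D/\delta^2$, then $nT^2\lesssim\min(D,n)\le lK$. Hence $\sqrt{K/(lT^2)}\lesssim r_1$, and the part $K/T^2$ of $R$ contributes $\lesssim r_1$ to [6]. If $T=\delta$, the part $1/T$ contributes $r_0$. Otherwise $n\delta<D$, so $lT\le n\delta\le lK$ and $1/T\le K/T^2$. □

### 3.3. *An estimator for abundant unlabeled data*

When $n$ is large, good scores can be found with no positive example. Let $\hat\mu_a$ be the frequency of $a$ in the first unlabeled batch, and set

$$\mathcal F_I=\Big\{\text{scores on } I:\ \max_a|f_a|\le1,\ \sum_a\hat\mu_af_a^2\le\delta\Big\}.$$

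This is a symmetric convex body of dimension $d|I|$. The usual volume argument gives a subset $\mathcal N_I$ of size at most $5^{d|I|}$ with $\mathcal F_I\subset\mathcal N_I+\frac12\mathcal F_I$. In particular, $\max_{\mathcal N_I}v\ge\frac12\max_{\mathcal F_I}v$.

A *candidate* is a pair $(f,g)\in\mathcal N_A\times\mathcal N_B$, where $(A,B)$ is a partition of the attributes. There are at most $2^m5^D\le8^D$ candidates.

---

**Algorithm 2** Largest covariance

**Require:** the batches, $\delta$

1) Form $20D+1$ disjoint blocks of equal size, as large as possible, in the second unlabeled batch.

2) Select the candidate $(f,g)$ with the largest median of $\hat c(f,g)$ over the blocks.

3) Compute $\hat v$ and $\hat c$ on a positive batch and the third unlabeled batch.

**Ensure:** $\hat\alpha=\Phi(\hat c(f,g),\hat v(f)\hat v(g))$

---

**Property 2.** *If $C_0$ is large enough and $n\ge C_0D/\delta^2$, then for every $P\in\mathcal P_\delta$, Algorithm 2 satisfies $|\hat\alpha-\alpha|\lesssim r_0$ with probability at least $3/4$.*

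*Proof.* Let $h=\sum_ih_i\ge\delta$. Since $(\mu_a-2\hat\mu_a)_+\le(\mu_a-\hat\mu_a)^2/\mu_a$, the sum $\sum_a(\mu_a-2\hat\mu_a)_+$ has expectation at most $D/n'$. It is therefore at most $\delta$ with probability at least $0.99$. In that case every score in every $\mathcal F_I$ satisfies

$$\|f\|^2\le3\delta,\qquad |v(f)|\le\sqrt{3\delta h}. \qquad [9]$$

By [2], there is a partition with $h_A\ge h/2$ and $h_B\ge\delta/2$. For $I=A,B$, consider the score with coefficients $\frac b{10}\sqrt{\delta/h_I}\,v_a/\mu_a$. These are bounded by 1, and by Markov's inequality the score lies in $\mathcal F_I$ with probability at least $0.99$. Its image under $v$ is $\frac b{10}\sqrt{\delta h_I}$. So some candidate has

$$v(f)v(g)\ge\Gamma:=b^2\delta^{3/2}\sqrt h/800.$$

Condition on a first batch with these properties. For a given candidate write $z=v(f)v(g)$. By Lemma 1 and [9], with probability at least $7/8$ the estimate from one block differs from $\theta z$ by

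$$\lesssim\sqrt{W(f)W(g)D/n}\lesssim C_0^{-1/2}\big(\delta^2+\delta^2\sqrt h+\delta|z|\big)\lesssim C_0^{-1/2}(\Gamma+|z|).$$

For large $C_0$ this error is at most $\theta(\Gamma+|z|)/10$. By Hoeffding's inequality, the median violates this bound with probability at most $\exp(-5D)$. A union bound shows that all the medians satisfy it with probability at least $0.99$.

The largest median is then at least $0.8\,\theta\Gamma$, so the selected candidate has $z\ge0.6\,\Gamma$. By [9], both $|v(f)|$ and $|v(g)|$ are $\gtrsim\delta$. Hence $W(f)\lesssim v(f)^2/\delta$, and likewise for $g$.

We may assume $l\delta\ge1$. On the final batches, Lemma 1 gives

$$E|\hat c(f,g)-\theta z|\lesssim \frac z{\delta\sqrt n},\qquad E|\hat v(f)\hat v(g)-z|\lesssim\frac z{\sqrt{l\delta}}.$$

We conclude with [4] and Markov's inequality. □

## 4. Lower bounds

Section 4.1 shows that $r_0$ is necessary. Sections 4.2 and 4.3 construct and analyze instances for which $r_1$ is necessary, and Section 4.4 completes the proof of Theorem 1.

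Throughout, $\theta\in[1/2,1]$. Each example carries a hidden variable $U$, equal to $1$ in the positive class and $-\theta$ in the negative class. For an unlabeled example, $|U|\le1$, $EU=0$ and $EU^2=\theta$.

### 4.1. *Two binary attributes*

**Property 3.** *If $\delta\le1/8$, then $\varepsilon^*\gtrsim\min(1,r_0)$.*

*Proof.* Let two attributes take values $\pm1$, independently and with mean $\zeta U$ given the class. Let the others be constant. The separation is $\zeta^2$, and the unlabeled law is $(1+\theta\zeta^2x^1x^2)/4$.

With $\zeta=\sqrt\delta$, only the unlabeled law depends on $\theta$, and the Fisher information is $\lesssim n\delta^2$. With $\zeta=\sqrt{\delta/\theta}$, only the positive law does, and the information is $\lesssim l\delta$. Apply Lemma 2 to both families. □

### 4.2. *A random Naive Bayes model*

Assume $\delta\le c_0$ and $n\le c_0D/\delta^2$. Put

$$L=\lfloor m/2\rfloor(d-1),\quad s=2200\,\delta,\quad w=s/L,\quad \lambda=(n+l)w,\quad \eta=10^{-8}.$$

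We have $D/6\le L\le D/2$. For $c_0$ small enough,

$$s\le\eta,\qquad nws\le\eta. \qquad [10]$$

We define $\gamma$ and $\bar\pi$ according to two cases:

– **case A**, $\lambda\le\eta$: let $\gamma=\min(1,n/d)/100$ and $\bar\pi=7\lambda^2/\gamma$;

– **case B**, $\lambda>\eta$: let $\gamma=0$ and $\bar\pi=1$.

We first build a signed bipartite multigraph. It has one *row* $t$ for each of the $n+l$ examples, with hidden variable $U_t$, and it has $L$ *columns*. Independently, each column $c$ receives a uniform sign $\sigma_c$ and a type: *decoy* with probability $\gamma$, and *active* otherwise. Given these choices and the $U_t$, the following draws are independent.

– If $c$ is active, each row $t$ is joined to $c$ by a Poisson number of edges with mean $w$. Each such edge $e$ has a sign $x_e$ with mean $\sigma_cU_t/2$.

– If $c$ is a decoy, the Poisson mean is $1/(n+l)$ and the signs are uniform.

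Given the column variables and $U_t$, the numbers of edges from row $t$ to column $c$ with sign $\pm$ are independent Poisson variables. Their means are

$$\nu_{c,\pm}(U_t)=\frac w2\Big(1\pm\frac{\sigma_cU_t}2\Big)\ \text{ if } c \text{ is active},\qquad \nu_{c,\pm}(U_t)=\frac1{2(n+l)}\ \text{ otherwise}.$$

We now turn each row into an example. Assign the $L$ symbols $(c,+)$ to a first group of $\lfloor m/2\rfloor$ attributes, $d-1$ to each. Assign the symbols $(c,-)$ to a second group in the same way. The last value of each attribute is a default value, and a leftover attribute is constant. An attribute takes the value $a$ if the row has exactly one edge among the symbols of that attribute, and this edge has symbol $a$. Otherwise it takes the default value.

This map does not depend on $\theta$, and different attributes use disjoint sets of counts. Given the column variables, it therefore produces positive and unlabeled samples from a Naive Bayes distribution $P_\theta$ with prior $\theta/(1+\theta)\in[1/3,1/2]$.

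**Lemma 3.** *$P_\theta\in\mathcal P_\delta$ with probability at least $0.9$.*

*Proof.* Call a non-default symbol *good* if its column is active and the decoy symbols of its attribute have total mean at most 1. By Markov's inequality, it fails to be good with probability at most $\gamma+d\gamma/(2n)\le0.015$. A second application shows that each group contains at least $L/2$ good symbols, with probability at least $0.9$.

In a given class, a symbol $a$ has probability $\nu_a(U)\exp(-\sum_{a'}\nu_{a'}(U))$, the sum being over its attribute. If $a$ is good, this sum is at most 2, and it differs between the classes by at most $s/2$. Also $\nu_a(U)\ge w/4$, and $\nu_a(1)/\nu_a(-\theta)$ lies outside $(1/2,2)$. Hence $p_a,q_a\ge w\exp(-2)/4$ and $|\log(p_a/q_a)|\ge1/2$. It follows that

$$\frac{v_a^2}{\mu_a}\ge\frac{(p_a-q_a)^2}{4\max(p_a,q_a)}\ge\frac{\max(p_a,q_a)}{36}\ge\frac w{1100}.$$

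So the $h_i$ sum to at least $Lw/2200=\delta$ in each group. Removing one attribute leaves one group intact. □

### 4.3. *Fisher information of the signed graph*

The proof below reveals extra variables that split the graph into small independent parts. Simply revealing the column types would give too much information. We instead replace most columns by independent weak observations of their rows.

**Lemma 4.** *The signed graph can be generated, without knowing $\theta$, from an experiment with Fisher information $\lesssim1+n(slw\bar\pi)^2$.*

*Proof.* We identify a set of edges with the subgraph it spans, and $|H|$ denotes the number of edges of $H$. Two parallel edges form a cycle.

*Step 1: conditioning.* Let $G$ consist of the unsigned graph and the signs of the edges at the $l$ rows of the positive sample. Its law does not depend on $\theta$, and it is independent of the $U_t$ of the unlabeled rows. Given $G$, the variables of different columns remain independent. Put

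$$\pi_c=\Pr(c\text{ active}\mid G),\qquad \rho_c=E(\sigma_c\mid G,\ c\text{ active}).$$

Call $c$ *marked* if it is adjacent to a row of the positive sample. If $c$ is not marked, then $\rho_c=0$.

In case A, Bayes' formula bounds the posterior odds that a column of degree $j$ is active by $\exp(1)(3\lambda/2)^j/\gamma$. Indeed, the edge counts contribute a likelihood ratio $\exp(1-\lambda)\lambda^j$, and the known signs contribute at most $(3/2)^j$. In both cases, therefore,

$$\pi_c\le\bar\pi\quad\text{whenever } c \text{ has degree at least 2 in } G. \qquad [11]$$

For an edge $e$ at an unlabeled row $t$, write $z_e=U_tx_e/2$, and let $z_F=\prod_{e\in F}z_e$. Let $E_c$ be the set of edges from $c$ to unlabeled rows. Given $G$ and the $U_t$, the signs in different columns are independent. Their densities with respect to uniform signs are

$$\Lambda_c=1+\pi_c\sum_{\substack{\emptyset\ne F\subset E_c\\|F|\text{ even}}}z_F+\pi_c\rho_c\sum_{\substack{F\subset E_c\\|F|\text{ odd}}}z_F. \qquad [12]$$

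If an unlabeled row $t$ has degree 1, then $\prod_c\Lambda_c$ is affine in $U_t$. Since $EU_t=0$, the sign of its edge is an independent fair coin. We may thus discard the unlabeled rows of degree at most 1. Formula [12] still holds, with the same $\pi_c$ and $\rho_c$, and with $E_c$ reduced to the remaining edges. Put $k_c=|E_c|$, and discard the columns with $k_c=0$.

*Step 2: open and closed columns.* Suppose that $2^{k_c+3}\pi_c\le1$. Put

$$\kappa_c=2^{k_c+2}\pi_c\le\tfrac12,\qquad \beta_c=\frac{\pi_c\rho_c}{1-\kappa_c},$$

so that $|\beta_c|\le2\pi_c\le1/4$. Define $\Lambda_c'$ by

$$\Lambda_c=(1-\kappa_c)\prod_{e\in E_c}(1+\beta_cz_e)+\kappa_c\Lambda_c'. \qquad [13]$$

As a multilinear polynomial in the $z_e$, $\Lambda'_c$ has constant term 1 and no linear term. Its other coefficients have absolute value at most $(\pi_c+\beta_c^2)/\kappa_c\le2^{-k_c-1}$. Hence $\Lambda_c'\ge1/2$, and it is a probability density.

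We realize the mixture [13] with a coin. With probability $\kappa_c$, the column is *open* and its signs have density $\Lambda_c'$. Otherwise it is *closed* and its signs have the product density. A column with $2^{k_c+3}\pi_c>1$ is always open, with $\Lambda_c'=\Lambda_c$. For every column:

– it is open with probability at most $2^{k_c+3}\pi_c$;

– $\Lambda_c'\ge2^{-k_c}$, and all the coefficients of $\Lambda'_c$ have absolute value at most 1;

– whether it is open or closed, the linear coefficients of its density have absolute value at most $2\pi_c$, and they vanish unless it is marked.

The enlarged experiment reveals $G$, the coins and the signs. Given $G$, the coins are independent of each other and of the $U_t$, and their law does not depend on $\theta$.

Consider the graph formed by the remaining unlabeled rows and the open columns. For one of its components, let $E^\circ$ be its edges, and let $E^\bullet$ be the edges from its rows to closed columns. The densities of closed columns factor over their edges. So, given $G$ and the coins, the signs on $E^\circ\cup E^\bullet$ are independent across components. The Fisher information $\mathcal I$ is thus the expected sum of the conditional informations of the components.

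*Step 3: one component.* Averaging over the $U_t$, the density of the signs of a component is

$$\psi_\theta(x)=\sum_{F\subset E^\circ\cup E^\bullet}a_FM_F(\theta)\prod_{e\in F}x_e,\qquad M_F(\theta)=2^{-|F|}\prod_tEU^{\deg_F(t)}.$$

Here $a_F$ is a product of column coefficients and does not depend on $\theta$.

The moment $EU^j=\alpha+(1-\alpha)(-\theta)^j$ is bounded by 1, and its derivative by $2j$. So $|M_F'|\le2|F|2^{-|F|}\le1$. Furthermore, $M_F'=0$ if $F$ is empty or has a row of degree 1. Call $F$ *admissible* if neither holds and $a_F\ne0$.

Let $c(e)$ be the column of $e$. A closed edge contributes a factor at least $1-\pi_{c(e)}\ge(1+2\pi_{c(e)})^{-1}$ to the density. Bounding $\psi_\theta$ from below and using Parseval's identity, the information of the component is at most

$$2^{|E^\circ|}\prod_{e\in E^\bullet}(1+2\pi_{c(e)})\sum_{F\text{ admissible}}a_F^2. \qquad [14]$$

Expand the product as a sum over subsets $F'\subset E^\bullet$, and associate with each pair $(F,F')$ the graph $H=E^\circ\cup F\cup F'$. This graph is connected, and it arises from at most $4^{|H|}$ pairs. Define

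$$\chi(H)=\begin{cases}1&\text{if } H \text{ contains a cycle},\\ \bar\pi^2&\text{if } H \text{ is a tree with at least two marked columns},\\ 0&\text{otherwise}.\end{cases}$$

We claim that

$$a_F^2\le16\,\chi(H)\prod_{c\text{ closed, in }F}\pi_c. \qquad [15]$$

A closed column of $F$ contributes at most $4\pi_c^2\le\pi_c$ to $a_F^2$, and an open column contributes at most 1. This proves [15] when $H$ has a cycle. Otherwise $F$ is a nonempty forest in which no row is a leaf, so two of its columns are leaves. Their coefficients are linear and nonzero, so both columns are marked. Each then has degree at least 2 in $G$, and by [11] contributes at most $4\pi_c^2\le4\bar\pi\pi_c$. This proves [15].

Consequently, [14] is at most

$$16\sum_H8^{|H|}\chi(H)\prod_{c\text{ closed, in }H}\pi_c, \qquad [16]$$

where the sum is over the graphs $H$ obtained above.

*Step 4: averaging.* Let $\mathcal H$ be the family of connected subgraphs of $G$ that use only unlabeled rows and have at least one row of degree at least 2. In case B, we require every row to have degree at least 2.

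Every $H$ in [16] belongs to $\mathcal H$. In case A, this is because it contains an admissible set. In case B, all columns are open, so $H=E^\circ$, and the rows of degree 1 were discarded. Each $H$ occurs for at most one component. It contains all of $E_c$ for each of its open columns.

Given $G$, the average over the coins of the product in [16], counted as zero when $H$ does not occur, is therefore at most

$$\prod_{c\text{ in }H}\big(\pi_c+2^{\deg_H(c)+3}\pi_c\big)\le17^{|H|}\prod_{c\text{ in }H}\pi_c.$$

The last product is the conditional probability that all the columns of $H$ are active. Hence

$$\mathcal I\le16\,E\sum_{\substack{H\in\mathcal H\\ \text{all columns of }H\text{ active}}}136^{|H|}\chi(H). \qquad [17]$$

*Step 5: counting.* Let $H\in\mathcal H$ have $j$ rows. Choose a spanning tree, and attach each remaining edge to a new copy of its column. We obtain a tree with $j$ row vertices and $k=|H|-j+1$ column vertices, each labeled by a row or a column. By the definition of $\mathcal H$, we have $k\ge2$ in case A and $k\ge j+1$ in case B.

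Rooted at a row and drawn in the plane, this tree has one of at most $4^{j+k-1}$ shapes. Fix the column types, a shape, and a labeling that uses only active columns. The expected number of ways to realize the tree with distinct edges of $G$ is $w^{j+k-1}$, by the formula for the factorial moments of a Poisson variable.

If $H$ has a cycle, two column vertices have the same label. There are at most $k^2n^jL^{k-1}$ such labelings.

If $H$ is a tree, there are at most $n^jL^k$ labelings and $k^2$ choices of two distinct columns. Both are marked with probability at most $(lw)^2$, independently of the edges at unlabeled rows.

Since $4\cdot136=544$ and $Lw=s$, inequality [17] gives

$$\mathcal I\lesssim\Big(\frac1L+(lw\bar\pi)^2\Big)\frac1w\sum_{j,k}k^2(544\,nw)^j(544\,s)^k.$$

Use $k^2\le4^k$. In case A, the sum runs over $j\ge1$ and $k\ge2$, with $nw\le\eta$ and $s\le\eta$. In case B, it runs over $j\ge1$ and $k\ge j+1$, with $s\le\eta$ and $nws\le\eta$ by [10]. In both cases the geometric series converge, and the sum is $\lesssim nws^2$. Thus

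$$\mathcal I\lesssim nws+n(slw\bar\pi)^2\le1+n(slw\bar\pi)^2. \qquad\square$$

### 4.4. *Proof of Theorem 1*

Properties 1 and 2 give the upper bounds, and Property 3 gives $\varepsilon^*\gtrsim\min(1,r_0)$.

Now let $\delta\le c_0$ and $n\le c_0D/\delta^2$. Lemmas 2, 3 and 4 give

$$\varepsilon^*\gtrsim\min\Big(1,\frac1{\sqrt n\,slw\bar\pi}\Big)\asymp\min\Big(1,\frac D{l\sqrt n\,\delta^2\bar\pi}\Big).$$

In case A we have $n\delta\lesssim D$ and

$$\bar\pi\asymp\Big(\frac{n\delta}D\Big)^2\frac D{\min(D,mn)}.$$

In case B we have $n\delta\gtrsim D$ and $\bar\pi=1$. In both cases, comparison with [5] gives $\varepsilon^*\gtrsim\min(1,r_1)$. □

## 5. Number of examples required

We apply the theorem first to samples of equal size, and then to the case where positive examples are scarce.

### 5.1. *Samples of equal size*

Here the window between the two thresholds disappears.

**Corollary 1.** *Let $l=n$ and $\delta\le c_0$. For all $m,d\ge2$ and all $n$,*

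$$\varepsilon^*\asymp\min\Big\{1,\ \frac1{\delta\sqrt n}+\frac{D^2\min(m,D/n)}{\delta^4n^{5/2}}\Big\},$$

*and Algorithm 1 attains this rate. For $\varepsilon$ below a constant depending only on $b$, the sample size necessary and sufficient for error $\varepsilon$ has order*

$$\frac1{\delta^2\varepsilon^2}+\min\Big\{\Big(\frac{m^3d^2}{\delta^4\varepsilon}\Big)^{2/5},\ \Big(\frac{m^3d^3}{\delta^4\varepsilon}\Big)^{2/7}\Big\}.$$

*Proof.* If $n\delta\le D$, then $n\le c_0D/\delta^2$, and the sum in the first formula has order $r_0+r_1$. So Theorem 1 and Property 1 apply.

If $n\delta>D$, the second term of the sum is at most the first, and Property 3 gives the lower bound. In this case $T=\delta$ and $K\le\delta$. Hence $R\le2/\delta$, and [6] gives the upper bound.

Solving for $n$ gives the last formula. □

### 5.2. *Few positive examples*

Fix a small $\delta$ and a small accuracy, take binary attributes, and let $m$ grow. Below the first threshold, $r_1$ has order $m^3/(ln^{5/2})$. Theorem 1 then gives Table 1, where constants depend on $b$, $\delta$ and the accuracy.

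| Unlabeled examples $n$ | Positive examples needed |
|---|---|
| below a small multiple of $m^{6/7}$ | no $l\le n$ suffices |
| from a large multiple of $m^{6/7}$ to $c_0D/\delta^2$ | order $m^3/n^{5/2}$ |
| at least $C_0D/\delta^2$ | order $1$ |

**Table 1.** *Optimal trade-off between the two samples for $m$ binary attributes*

Multiplying $n$ by a constant thus lowers the number of positive examples needed from order $\sqrt m$ to a constant. The jump between the two cases of Theorem 1 is therefore a property of the problem itself. It resembles the detection threshold for a spiked covariance matrix (Baik *et al.*, 2005).

## 6. Conclusion

The hypothesis under which positive and unlabeled data identify the Naive Bayes prior can be measured by one number, the separation. Together with the dimensions and the sample sizes, this number determines the best achievable worst-case error. The prior can be estimated from far fewer examples than the model has parameters, and a weighted form of Magnan's formula is optimal whenever the samples have equal size or the unlabeled sample is below the transition.

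Our bounds assume $l\le n$ and a prior bounded away from 0 and 1, and they locate the transition only up to a constant factor in $n$. Algorithm 2 needs $\delta$ and performs an exhaustive search. We leave open whether a polynomial-time estimator attains the same rate above the transition.
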